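\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title[On minimax risks and distinguishability]{On Minimax Risks and Distinguishability:\\ a Second Moment Formula up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal $f_\theta$, $\theta\in\Theta$, is observed in Gaussian white noise of level $n^{-1/2}$, and a parameter $T(\theta)$ with values in a metric space is to be estimated. Let $G(n)$ be the largest mean distance between $T(\theta)$ and $T(\theta')$ under a probability measure proportional to $\pi(\theta)\pi(\theta')\exp\{-n\|f_\theta-f_{\theta'}\|^2/2\}$, $\pi\ge0$. We show that the minimax risk is always at least $G(n)/2$. Our main result is a converse. If the set of signals is bounded and $T(\Theta)$ is totally bounded, then, for any $s>0$, the minimax risk at sample size $Cn\log^2n$ is at most $G(n)+n^{-s}$. Thus one formula, involving only pairwise distances, gives the polynomial minimax rates of all such problems up to logarithmic factors. No convexity or smoothness is assumed. For two composite hypotheses the formula becomes the angle between two cones. It extends Ingster's second moment bound to composite null hypotheses and, for bounded sets, determines the sample size needed to distinguish them up to a squared logarithm. Similar results hold for Poisson processes and independent samples whose densities, with respect to a finite measure, are bounded above and away from zero.
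\end{abstract}

\subjclass[2020]{62C20, 62G10, 62G05}
\keywords{minimax risk, distinguishability, second moment method, white noise}

\maketitle

\section{\bf Introduction}

Whether two hypotheses can be distinguished at all is a question of topology. How many observations are needed is, at present, decided separately for each problem, and the same is true of minimax rates of estimation. This paper has three goals:

to give one explicit lower bound for all parameter sets and all metric losses,

to prove that, under mild boundedness conditions, this bound is attained up to a logarithmic factor in the sample size,

to derive from it quantitative necessary and sufficient conditions of distinguishability.

The existence of uniformly consistent tests and estimators was studied by Kraft \cite{kr}, Hoeffding and Wolfowitz \cite{ho} and Le Cam and Schwartz \cite{les}. Ermakov \cite{er} looked for verifiable forms of their conditions. He showed that two bounded sets of signals in white noise are distinguishable iff their weak closures are disjoint. He gave parallel criteria for ill-posed problems, deconvolution, Poisson processes and independent samples. Further existence criteria are due to Larsson, Ruf and Ramdas \cite{lrr} and Boeken et al.\ \cite{bo}. The topological conditions do not give the sample size. For instance, for bounded sets in an ill-posed problem they do not depend on the operator.

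General formulas for minimax rates are known when the problem has a special structure:

for losses matched to the Hellinger or Euclidean geometry of the model, under convexity or entropy conditions, where the rate is given by metric entropy (Le Cam \cite{le73}, Birg\'e \cite{bi}, Yang and Barron \cite{yb}, Neykov \cite{ne}),

for linear functionals on convex sets, where it is given by a modulus of continuity (Donoho and Liu \cite{dl}, Juditsky and Nemirovski \cite{jn}, Polyanskiy and Wu \cite{pw}).

In other problems one chooses among the methods of Le Cam, Assouad and Fano (see Yu \cite{yu}, and Chen et al.\ \cite{ch} for a common generalization). For a simple null hypothesis the standard tool is the second moment method (Ingster and Suslina \cite{is}). For two composite hypotheses one has to compare two mixtures, usually by matching moments (Lepski, Nemirovski and Spokoiny \cite{lns}, Kania et al.\ \cite{ka}). In each case a matching procedure is then sought by a separate argument.

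We propose the quantity
\begin{equation}\label{G0}
G(n)=\sup_{\pi\ge0}\ \frac{\sum_{\theta,\theta'}d(T(\theta),T(\theta'))\,e^{-n\|f_\theta-f_{\theta'}\|^2/2}\,\pi(\theta)\pi(\theta')}
{\sum_{\theta,\theta'}e^{-n\|f_\theta-f_{\theta'}\|^2/2}\,\pi(\theta)\pi(\theta')}.
\end{equation}
It is a ratio of two quadratic forms, and it involves no integration over the sample space. Let $R(n)$ be the minimax risk in white noise. If the set of signals is bounded and $T(\Theta)$ is totally bounded, we prove that
\begin{equation}\label{main0}
\tfrac12\,G(n)\le R(n),\qquad R(Cn\log^2n)\le G(n)+n^{-s}
\end{equation}
for every $s>0$ and $n\ge2$. The constant $C$ depends only on $s$ and on the diameters of these two sets. The first inequality needs no assumptions, and simple choices of $\pi$ in it give bounds of the Le Cam, Ingster, Assouad and Fano types. The second inequality shows that a lower bound of the right polynomial order can always be obtained by a choice of $\pi$. To our knowledge both inequalities are new.

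Since $\Theta$, $T$ and $d$ are otherwise arbitrary, (\ref{main0}) covers

-- testing of two composite hypotheses,

-- estimation of nonlinear and nonsmooth functionals,

-- estimation in any norm over nonconvex classes,

-- linear and nonlinear ill-posed problems.

The same quantity $G$ governs Poisson processes, independent samples and deconvolution, if the observed densities are bounded above and away from zero.

We do not know whether the factor $\log^2n$ can be replaced with a constant. The estimator we construct is not claimed to be computationally efficient.

The proofs use some known ideas. Decoupling a quadratic interaction by an auxiliary Gaussian variable is the Hubbard--Stratonovich transformation. Conditioning on such a variable and resampling given it are the steps of localization schemes (Chen and Eldan \cite{ce}) and of the proximal sampler (Lee, Shen and Tian \cite{lst}). Ceperley and Dewing \cite{cd} showed that noise in the data can be absorbed exactly in a Monte Carlo step. The geometric mean in (\ref{gm}) is the symmetric Sinkhorn step (see Feydy et al.\ \cite{fe}). The new points are the use of a third replica in the proof of Theorem \ref{low} and the dichotomy of Lemma \ref{key}.

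Section 2 gives the setup and the basic technique. The links between the minimax risk and $G$ are established in section 3. Section 4 is devoted to hypothesis testing and section 5 to other problems. The proofs of Lemma \ref{key} and Theorem \ref{up} are in the Appendix.

We write $K(P,Q)$ for the Kullback--Leibler divergence. A {\sl weight} on a set is a nonzero nonnegative function with finite support. The letter $C$ denotes constants.

\section{Preliminaries}

\subsection{General setup. Minimax risk and Gibbs risk}
Let $\Theta$ be a set and let $\theta\mapsto f_\theta$ be a map into a Hilbert space $H$. We treat two models together. In both, the sample size $n$ is a positive real number.

{\bf (G)} The space $H$ is separable. An observation of size $n$ is $Y=f_\theta+n^{-1/2}\dot W$, where $\dot W$ is Gaussian white noise in $H$. In this model we put $a=b=1$.

{\bf (P)} Here $H=L_2(\lambda)$ for a finite measure $\lambda$ on a space $\Omega$, and $0<a\le f_\theta\le b<\infty$ for all $\theta$. An observation of size $n$ is a Poisson process with mean measure $nf_\theta\lambda$.

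In both models an observation of size $n_1+n_2$ can be turned into two independent observations of sizes $n_1$ and $n_2$ by a randomization that does not depend on $\theta$.

Let $T$ map $\Theta$ into a metric space $(M,d)$, and let $\Delta$ be the diameter of $T(\Theta)$. Fix $p\ge1$. The minimax risk is
$$
R(n)=\inf_{\hat T}\sup_{\theta\in\Theta}E_\theta\,d(\hat T,T(\theta))^p,
$$
where $\hat T$ runs over randomized estimators based on an observation of size $n$.

For $u\ge0$ and a weight $\pi$ on $\Theta$ put
$$
k_u(\theta,\theta')=e^{-u\|f_\theta-f_{\theta'}\|^2/2},\qquad
\nu_{\pi,u}(\theta,\theta')=\frac{\pi(\theta)\pi(\theta')k_u(\theta,\theta')}{\sum_{\eta,\eta'}\pi(\eta)\pi(\eta')k_u(\eta,\eta')}.
$$
We call $\nu_{\pi,u}$ a Gibbs measure of level $u$. The {\sl Gibbs risk} is
$$
G(n)=\sup_\pi\sum_{\theta,\theta'}d(T(\theta),T(\theta'))^p\,\nu_{\pi,n}(\theta,\theta').
$$
For $p=1$ this is (\ref{G0}).

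The size of the set of signals enters only through the logarithm of
$$
V(n)=\sup_\mu E\,\|f_\theta-E[f_\theta\,|\,Y]\|^2 .
$$
Here $\theta$ has a finitely supported prior $\mu$, and $Y$ is an observation of size $n$. If all signals lie in a ball of radius $r$, then $V(n)\le r^2$. In particular, $V(n)\le b^2\lambda(\Omega)$ in model (P). In model (G), if the signals lie in a subspace of dimension $m$, then $V(n)\le m/n$.

\subsection{Basic technique}
Fix a finite set $F\subset\Theta$. In model (G) we replace $H$ with the span of $\{f_\theta:\theta\in F\}$. The rest of the observation is pure noise, which can be dropped or simulated.

A {\sl channel} is a family of distributions $q(dz\,|\,\theta,\theta')$, $\theta,\theta'\in F$. We call it {\sl $\tau$-splitting} if
\begin{equation}\label{split}
q(dz\,|\,\theta,\theta')=\frac{\varphi_z(\theta)\,\psi_z(\theta')}{k_\tau(\theta,\theta')}\,\omega(dz)
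\end{equation}
for some measure $\omega$ and positive functions $\varphi_z,\psi_z$. We call it {\sl symmetric} if one can take $\varphi_z=\psi_z$. We say that a channel has {\sl cost} $c$ if its output can be generated from $\theta'$ and an observation of size $c$ at $\theta$, without knowledge of $\theta$.

\begin{lemma}\label{l1}
Let $(\theta,\theta')$ have distribution $\nu_{\pi,u}$, and let $z$ be the output of a $\tau$-splitting channel, $\tau\le u$.

{\sl i.} If $\tau=u$, then $\theta$ and $\theta'$ are independent given $z$, with distributions proportional to $\pi\varphi_z$ and $\pi\psi_z$.

{\sl ii.} If the channel is symmetric, the distribution of $(\theta,\theta')$ given $z$ is $\nu_{\pi\varphi_z,\,u-\tau}$.
\end{lemma}

\begin{proof} Use the Bayes formula and $k_u/k_\tau=k_{u-\tau}$. \end{proof}

For $\alpha,\beta>0$ and $A,B\ge0$ define the channel $q[\alpha,\beta;A,B]$ as follows. In model (G) its output is
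$$
z=\alpha f_\theta+\beta f_{\theta'}+Z
$$
with a standard Gaussian vector $Z$; the numbers $A,B$ are not used. In model (P) its output is a Poisson process with mean measure
$$
(A+\alpha f_\theta)(B+\beta f_{\theta'})\,\lambda .
$$

\begin{lemma}\label{l2}
The channel $q[\alpha,\beta;A,B]$ is $\alpha\beta$-splitting. It is symmetric if $\alpha=\beta$ and $A=B$. Its cost is $\alpha^2$ in model {\rm(G)} and $\alpha(B+\beta b)$ in model {\rm(P)}.
\end{lemma}

\begin{proof} Write $f=f_\theta$ and $f'=f_{\theta'}$. In model (G) the density of $z$ with respect to the distribution of $Z$ is
$$
e^{\alpha\langle z,f\rangle-\alpha^2\|f\|^2/2}\cdot e^{\beta\langle z,f'\rangle-\beta^2\|f'\|^2/2}\cdot e^{-\alpha\beta\langle f,f'\rangle}.
$$
In model (P) its density with respect to the Poisson process with mean measure $\lambda$ is a constant times
$$
e^{-\alpha B\int f\,d\lambda}\prod_{t\in z}(A+\alpha f(t))\cdot e^{-\beta A\int f'd\lambda}\prod_{t\in z}(B+\beta f'(t))\cdot e^{-\alpha\beta\langle f,f'\rangle}.
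$$
Since $e^{-\tau\langle f,f'\rangle}=e^{-\tau\|f\|^2/2}e^{-\tau\|f'\|^2/2}/k_\tau(\theta,\theta')$, we get (\ref{split}) and the symmetry.

In model (G), if $Y$ has size $\alpha^2$, take $z=\alpha Y+\beta f'$. In model (P), take an observation of size $\alpha(B+\beta b)$ and keep each point $t$ with probability $(B+\beta f'(t))/(B+\beta b)$. Then add an independent Poisson process with mean measure $A(B+\beta f')\lambda$.
\end{proof}

By Lemmas \ref{l1} and \ref{l2}, a Gibbs measure of level $u>n$ is a mixture of Gibbs measures of level $n$. Hence $G$ is nonincreasing.

\section{Links between minimax risk and Gibbs risk}

\begin{thm}\label{low}
In models {\rm(G)} and {\rm(P)}, for any $\Theta$, $T$, $d$ and $n$,
$$
R(n)\ge 2^{-p}\,G(n/a).
$$
\end{thm}

\begin{proof} Put $u=n/a$ and fix a weight $\pi$. Let $(\theta,\theta')$ have distribution $\nu_{\pi,u}$, and let $x$ be the output of $q[\sqrt u,\sqrt u;0,0]$. By Lemma \ref{l1}, $\theta$ and $\theta'$ are i.i.d.\ given $x$. Draw a third replica $\theta''$, so that $\theta,\theta',\theta''$ are i.i.d.\ given $x$. Then both $(\theta,\theta'',x)$ and $(\theta',\theta'',x)$ are distributed as $(\theta,\theta',x)$.

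Now remove the contribution of $\theta''$ from $x$. In model (G) put $Y=u^{-1/2}x-f_{\theta''}$. In model (P) obtain $Y$ by keeping each point $t$ of $x$ with probability $a/f_{\theta''}(t)$.

Given $(\theta,\theta'')$, the variable $Y$ is an observation of size $n$ at $\theta$. Given $(\theta',\theta'')$, the same $Y$ is an observation of size $n$ at $\theta'$. Hence, for any estimator $\hat T$,
\begin{align*}
E\,d(T(\theta),T(\theta'))^p&\le2^{p-1}\bigl(E\,d(\hat T(Y),T(\theta))^p+E\,d(\hat T(Y),T(\theta'))^p\bigr)\\
&\le2^p\sup_{\eta\in\Theta}E_\eta\,d(\hat T,T(\eta))^p. \qedhere
\end{align*}
\end{proof}

{\sl Examples.} Consider model (G) with $p=1$.

1. Suppose there are $L\ge2$ points $\theta$ such that the values $T(\theta)$ are at mutual distances at least $r$ and the signals are at mutual distances at most $\eta$. The uniform weight gives
$$
G(n)\ge\frac{r}{1+e^{n\eta^2/2}/(L-1)}.
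$$
For $L=2$ this is a two-point bound, and for large $L$ it is a bound of Fano type.

2. Let $f_\theta=\eta\theta$, $\theta\in\{0,1\}^m$, with Hamming loss. For the uniform weight the Gibbs measure is a product. We get the Assouad type bound $G(n)\ge m/(1+e^{n\eta^2/2})$.

3. Let $f_\theta=T(\theta)=\theta\in\mathbb R^m$, and let $d$ be given by any norm $|\cdot|$. Take for $\pi$ a discretization of a wide Gaussian density. In the limit, $\theta-\theta'$ is distributed as $n^{-1/2}Z$. Hence $G(n)\ge n^{-1/2}E|Z|$, which is the risk of the estimator $Y$. Here Theorem \ref{low} is sharp within a factor of two, for all norms and dimensions.

The next theorem is the main result.

\begin{thm}\label{up}
Consider model {\rm(G)} or {\rm(P)}. Let $n,\delta>0$, and suppose that $\Delta$ and $V(bn)$ are finite. Let $J\ge1$ be an integer such that
\begin{equation}\label{J}
(3/2)^J\ge nV(bn)/\delta^2,
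\end{equation}
and put $N=b(2J+1)^2n$.

{\sl i.} For any finitely supported prior, the Bayes risk for an observation of size $N$ is at most $G(n)+\delta\Delta^p$.

{\sl ii.} If $T(\Theta)$ is totally bounded, then $R(N)\le G(n)+\delta\Delta^p$.
\end{thm}

The idea is to generate from the data a point $\hat\theta$ such that $(\theta,\hat\theta)$ is approximately distributed as a mixture of Gibbs measures of level at least $n$. The estimator $T(\hat\theta)$ then has risk at most about $G(n)$, by the definition of $G$. A draw from the posterior need not have this property, and we correct it in $J$ steps. Each step reduces the divergence from a Gibbs measure by a constant factor.

\begin{lemma}\label{key}
Let $J\ge1$ be an integer, $\tau=n/J$ and $n+\tau\le u\le2n$. Let $(\theta,\theta')$ have a symmetric distribution $\rho$ on $F\times F$. Let $\pi$ be a weight on $F$ with $D=K(\rho,\nu_{\pi,u})<\infty$.

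Suppose we are given $\theta'$ and an observation of size $4(J+1)bn$ at $\theta$, independent of $\theta'$ given $\theta$. Then we can generate a random element $S$ and a point $\theta^+\in F$ with the following properties. The distribution $\rho_S$ of $(\theta,\theta^+)$ given $S$ is symmetric, and
$$
E\,K(\rho_S,\nu_{\pi_S,u^+})\le\tfrac23D
$$
for some weights $\pi_S$ on $F$ and some $u^+\in\{u,u-\tau\}$. The construction is measurable in $(\rho,\pi)$.
\end{lemma}

\begin{cor}\label{rates}
Consider model {\rm(G)} with a bounded set of signals, or model {\rm(P)}. Let $T(\Theta)$ be totally bounded.

{\sl i.} For each $s>0$ there is $C$ such that $R(Cn\log^2n)\le G(n)+n^{-s}$ for all $n\ge2$.

{\sl ii.} We have $R(n)\to0$ iff $G(n)\to0$.

{\sl iii.} For $\gamma>0$ we have $R(n)=n^{-\gamma+o(1)}$ iff $G(n)=n^{-\gamma+o(1)}$. If $G(n)\asymp n^{-\gamma}$, then
$$
C^{-1}n^{-\gamma}\le R(n)\le C\,(n^{-1}\log^2n)^{\gamma}\quad\text{for large }n.
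$$
\end{cor}

\begin{proof} The function $V$ is bounded. Take $\delta=n^{-s}/(1+\Delta^p)$ in Theorem \ref{up}. Then (\ref{J}) holds with $J=O(\log n)$, which gives {\sl i}. The rest follows from {\sl i.}\ with $s>\gamma$, Theorem \ref{low} and the monotonicity of $R$. \end{proof}

{\sl Remark.} For signals in $\mathbb R^m$ in model (G) we have $nV(n)\le m$. Then $N/n=O(\log^2(2m/\delta))$ for $\delta\le1/2$. So, for fixed $m$ and $\delta$, the sample size is determined up to a constant factor, uniformly in $\Theta$ and in the loss. Theorem \ref{up} says nothing if $V=\infty$.

\section{\bf Distinguishability of two composite hypotheses}

We test $H_0:\theta\in\Theta_0$ against $H_1:\theta\in\Theta_1$, where $\Theta$ is the disjoint union of $\Theta_0$ and $\Theta_1$. Let $e(n)$ be the infimum, over all tests based on an observation of size $n$, of the sum of the maximal type I and type II error probabilities. As in \cite{ho,er}, the hypotheses are {\sl distinguishable} if $e(n)\to0$ and {\sl indistinguishable} if $e(n)=1$ for all $n$.

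The kernel $k_n$ is positive definite. Put
$$
\langle\pi,\pi'\rangle_n=\sum_{\theta,\theta'}k_n(\theta,\theta')\pi(\theta)\pi'(\theta'),\qquad
c(n)=\sup_{\pi_0,\pi_1}\frac{\langle\pi_0,\pi_1\rangle_n}{\|\pi_0\|_n\,\|\pi_1\|_n},
$$
where $\pi_i$ runs over the weights on $\Theta_i$. Thus $c(n)\in(0,1]$ is the cosine of the smallest angle between two cones.

\begin{thm}\label{test} Consider model {\rm(G)} or {\rm(P)}.

{\sl i.} For any $\Theta_0$ and $\Theta_1$,
\begin{equation}\label{tl}
e(an)\ge1-\sqrt{\frac{1-c(n)}{1+c(n)}}.
\end{equation}

{\sl ii.} If $V(bn)<\infty$, then, for $\delta$, $J$ and $N$ as in Theorem \ref{up},
$$
e(N)\le\frac{2c(n)}{1+c(n)}+2\delta .
$$
\end{thm}

\begin{proof} Let $M=\{0,1\}$ with $d(0,1)=1$, and let $T=i$ on $\Theta_i$. Write a weight on $\Theta$ as $\pi_0+\pi_1$. Its Gibbs measure of level $n$ gives the event $T(\theta)\ne T(\theta')$ the probability
$$
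\frac{2\langle\pi_0,\pi_1\rangle_n}{\|\pi_0\|_n^2+\|\pi_1\|_n^2+2\langle\pi_0,\pi_1\rangle_n}.
$$
Under rescaling of $\pi_1$ this is largest when $\|\pi_0\|_n=\|\pi_1\|_n$. Hence $G(n)=c(n)/(1+c(n))$. Since $e(N)\le2R(N)$, Theorem \ref{up} gives {\sl ii}.

To prove {\sl i.}, take $\|\pi_0\|_n=\|\pi_1\|_n=1$ and put $c=\langle\pi_0,\pi_1\rangle_n$. Apply the construction in the proof of Theorem \ref{low} with $\pi=\pi_0+\pi_1$ and $u=n$. Each hypothesis then has probability $1/2$.

Let $w(x)$ be the smaller of the conditional probabilities of the two hypotheses given $x$, and put $\bar w=Ew(x)$. By the Jensen inequality,
$$
\frac c{1+c}=E\,2w(x)(1-w(x))\le2\bar w(1-\bar w).
$$
That is, $(1-2\bar w)^2\le(1-c)/(1+c)$. The observation $Y$, of size $an$, is independent of $\theta$ given $x$. Hence any test based on $Y$ errs with probability at least $\bar w$, and $e(an)\ge2\bar w$.
\end{proof}

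{\sl Example.} In model (G) let $\Theta_0$ be a single point with zero signal. For a finitely supported prior $\mu$ on $\Theta_1$ take $\pi_1(\theta)=\mu(\theta)e^{n\|f_\theta\|^2/2}$. Then
$$
c(n)\ge(1+\chi^2)^{-1/2},\qquad 1+\chi^2=\sum_{\theta,\theta'}e^{n\langle f_\theta,f_{\theta'}\rangle}\mu(\theta)\mu(\theta').
$$
So (\ref{tl}) gives
$$
e(n)\ge1-\frac{\chi}{1+\sqrt{1+\chi^2}}\ge1-\frac\chi2,
$$
which contains Ingster's bound. For a composite null hypothesis, (\ref{tl}) requires three second moments instead of one.

\begin{thm}\label{dist}
Consider model {\rm(G)} or {\rm(P)}, and let $V(n)<\infty$ for all $n$. This holds, in particular, for bounded sets of signals. The following statements are equivalent:

{\sl i.} the hypotheses are distinguishable;

{\sl ii.} $c(n)\to0$ as $n\to\infty$;

{\sl iii.} $c(n)<1$ for some $n$.

\noindent If they fail, the hypotheses are indistinguishable. The implication from {\sl i.}\ to {\sl ii.}\ holds without any assumption on $V$.
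\end{thm}

\begin{proof} By (\ref{tl}), {\sl i.}\ implies {\sl ii.}, and $c\equiv1$ implies $e\equiv1$. Clearly {\sl ii.}\ implies {\sl iii}. If $c(n)<1$, then $G(n)<1/2$, and Theorem \ref{up} with small $\delta$ gives $R(N)<1/2$. So there is a test whose maximal error probabilities are both less than $1/2$. A majority vote over independent copies of this test is uniformly consistent. \end{proof}

{\sl Remark.} By the criterion of \cite{er}, for bounded sets in white noise the statements of Theorem \ref{dist} mean that the weak closures are disjoint. Theorem \ref{test} adds the sample size. Let $n_*=\inf\{n:c(n)\le1/8\}$ and suppose that $2\le n_*<\infty$. Then $e(n)>1/9$ for $n<n_*$. On the other hand, amplification by a majority vote makes $e(n)$ smaller than any fixed positive number at $n=Cn_*\log^2n_*$.

\section{Other problems}

\subsection{Ill-posed problems}
Suppose we observe $\mathcal A(\theta)+\epsilon\zeta$, where $\zeta$ is a centered Gaussian vector with known injective covariance operator $\Sigma$. The map $\mathcal A$ is known and may be nonlinear. Assume that its values lie in the range of $\Sigma^{1/2}$. This is model (G) with $n=\epsilon^{-2}$ and $f_\theta=\Sigma^{-1/2}\mathcal A(\theta)$.

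Hence Theorems \ref{low} and \ref{test}\,{\sl i.}\ hold with the kernel
$$
\exp\bigl\{-\|\Sigma^{-1/2}(\mathcal A(\theta)-\mathcal A(\theta'))\|^2/(2\epsilon^2)\bigr\}.
$$
If $\Sigma^{-1/2}\mathcal A(\Theta)$ is bounded, so do Theorems \ref{test}\,{\sl ii.}\ and \ref{dist}. If, in addition, $T(\Theta)$ is totally bounded, Corollary \ref{rates} applies. The operator, which is invisible in the topological criterion of \cite{er}, determines the rate through this kernel.

\subsection{Perturbation of the distances between signals}
The distances $\|f_\theta-f_{\theta'}\|$ determine a Gaussian experiment, but it is not evident that its risks depend stably on them. The next theorem gives such a stability. The number of parameter points plays no role in it.

\begin{thm}\label{stab}
Let $\{f_\theta\}$ and $\{g_\theta\}$ define two models {\rm(G)} with the same $\Theta$ and $T$, and let $T(\Theta)$ be totally bounded. Suppose that
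$$
\bigl|\,\|f_\theta-f_{\theta'}\|^2-\|g_\theta-g_{\theta'}\|^2\,\bigr|\le\eta/n\quad\text{for all }\theta,\theta'.
$$
If $\delta$, $J$ and $N$ satisfy the conditions of Theorem \ref{up} for the first model, then
$$
R_f(N)\le2^pe^{\eta}R_g(n)+\delta\Delta^p .
$$
\end{thm}

\begin{proof} The ratio of the two kernels lies between $e^{-\eta/2}$ and $e^{\eta/2}$. Hence $G_f(n)\le e^\eta G_g(n)$. Apply Theorem \ref{up} to $f$ and Theorem \ref{low} to $g$. \end{proof}

\subsection{Independent sample}
Let $X_1,\dots,X_m$ be i.i.d.\ with density $f_\theta$ with respect to a finite measure $\lambda$. Denote the minimax risk by $R^{\rm iid}(m)$, and define $G$ using the norm of $L_2(\lambda)$.

\begin{thm}\label{iid}
Let $0<a\le f_\theta\le b$ for all $\theta$, and let $T(\Theta)$ be totally bounded. Then
$$
R^{\rm iid}(m)\ge2^{-p}G(2m/a)-\Delta^pe^{-m/6}.
$$
If $J\ge1$ is an integer, $(3/2)^J\ge bn/\delta^2$ and $m\ge2b(2J+1)^2n$, then
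$$
R^{\rm iid}(m)\le G(n)+(\delta+e^{-m/6})\Delta^p .
$$
\end{thm}

\begin{proof} An observation of size $n$ in model (P) is a sample whose size $\Pi_n$ has the Poisson distribution with mean $n$. By the Chernoff bound, $P(\Pi_{2m}<m)$ and $P(\Pi_{m/2}>m)$ are at most $e^{-m/6}$. When the available sample is too short, use a fixed point of $T(\Theta)$ as the estimate. This gives
$$
R(2m)-\Delta^pe^{-m/6}\le R^{\rm iid}(m)\le R(m/2)+\Delta^pe^{-m/6}.
$$
Since $\|f_\theta\|^2\le b$, we have $V\le b$. Apply Theorems \ref{low} and \ref{up}. \end{proof}

{\sl Remark.} Asymptotic equivalence of the sample and white noise (Nussbaum \cite{nu}) transfers exact asymptotic risks, but requires smoothness. Theorem \ref{iid} requires no smoothness and gives the risk up to logarithmic factors.

\subsection{Deconvolution}
Let the observations be $X_i+X_i'$ modulo $1$, with all variables independent. Here $X_i$ has an unknown density $\theta$ on the circle, and $X_i'$ has a known density $g$. Suppose that $0<a\le g\le b$. Then $a\le\theta*g\le b$ for every $\theta$. So Theorem \ref{iid} applies to any set of densities and any $T$ with totally bounded range. In terms of Fourier coefficients the kernel is
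$$
k_n(\theta,\theta')=\exp\Bigl\{-\frac n2\sum_j|\hat g_j|^2\,|\hat\theta_j-\hat\theta'_j|^2\Bigr\}.
$$

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{key}]
Put $\nu=\nu_{\pi,u}$ and $B=2nb/\sqrt\tau$. We use three channels, with outputs $h$, $\xi$ and $x$:
$$
h:\ q[\sqrt\tau,\sqrt\tau;B,B],\qquad
\xi:\ q[u/\sqrt\tau,\sqrt\tau;0,B],\qquad
x:\ q[\sqrt u,\sqrt u;0,0].
$$
By Lemma \ref{l2}, the first channel is symmetric and $\tau$-splitting, the second is $u$-splitting, and the third is symmetric and $u$-splitting. In model (G) their costs are $\tau$, $u^2/\tau$ and $u$. In model (P) their costs are $2nb+\tau b$, $2nub/\tau+ub$ and $ub$. In both models, therefore, the three costs are at most
\begin{equation}\label{cost}
3bn,\qquad(4J+2)bn,\qquad2bn .
\end{equation}

If $\theta$ is known, the second channel can be simulated from the output of the first without knowledge of $\theta'$. In model (G) take $\xi=h+(u/\sqrt\tau-\sqrt\tau)f_\theta$. In model (P) keep each point $t$ of $h$ with probability
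$$
\frac{(u/\sqrt\tau)f_\theta(t)}{B+\sqrt\tau f_\theta(t)},
$$
which is at most $1$ by the choice of $B$.

Let $P$ denote distributions computed when $(\theta,\theta')$ has distribution $\rho$. Let $Q$ denote those computed, with the same channels, when it has distribution $\nu$. Subscripts indicate marginal and conditional distributions. Put
$$
\kappa=K(P_{\theta,h},Q_{\theta,h}).
$$
By the previous paragraph and the data processing inequality,
\begin{equation}\label{dp}
K(P_{\theta,\xi},Q_{\theta,\xi})\le\kappa .
\end{equation}
The number $\kappa$ is a known function of $(\rho,\pi,u)$. If it is large, we condition on $h$. If it is small, we resample $\theta'$.

\smallskip
{\sl Case 1: $\kappa\ge D/3$.} Generate $h$, which is possible by (\ref{cost}). Put $S=h$, $\theta^+=\theta'$ and $u^+=u-\tau$.

Both $\rho$ and the channel are symmetric, so $\rho_h=P_{\theta,\theta'|h}$ is symmetric. By Lemma \ref{l1}, the distribution $\nu_h=Q_{\theta,\theta'|h}$ equals $\nu_{\pi\varphi_h,u-\tau}$. On the support of $\pi$ define
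\begin{equation}\label{gm}
r(\theta)=\frac{P_{\theta|h}(\theta)}{Q_{\theta|h}(\theta)},\qquad\pi_h=\pi\varphi_h\sqrt r .
\end{equation}
Then $\nu_{\pi_h,u-\tau}(\theta,\theta')=\nu_h(\theta,\theta')\sqrt{r(\theta)r(\theta')}/z_h$. By the Cauchy--Schwarz inequality,
$$
z_h=\sum_{\theta,\theta'}\nu_h(\theta,\theta')\sqrt{r(\theta)r(\theta')}\le\sum_\theta Q_{\theta|h}(\theta)r(\theta)=1 .
$$
Both marginals of $\rho_h$ equal $P_{\theta|h}$. Hence
\begin{equation}\label{c1}
\begin{split}
K(\rho_h,\nu_{\pi_h,u-\tau})&=K(\rho_h,\nu_h)-K(P_{\theta|h},Q_{\theta|h})+\log z_h\\
&\le K(\rho_h,\nu_h)-K(P_{\theta|h},Q_{\theta|h}).
\end{split}
\end{equation}
The channel is the same under $P$ and $Q$, so $K(P_{\theta,\theta',h},Q_{\theta,\theta',h})=D$. The chain rule gives
$$
E_PK(\rho_h,\nu_h)=D-K(P_h,Q_h),\qquad
E_PK(P_{\theta|h},Q_{\theta|h})=\kappa-K(P_h,Q_h).
$$
Taking expectations in (\ref{c1}), we get
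$$
E_PK(\rho_h,\nu_{\pi_h,u-\tau})\le D-\kappa\le\tfrac23D .
$$

\smallskip
{\sl Case 2: $\kappa<D/3$.} Let $S$ be constant, and put $\pi_S=\pi$ and $u^+=u$. We perform four operations.

(a) Generate $\xi$ from the pair $(\theta,\theta')$.

(b) Draw $\theta''$ from the distribution proportional to $\pi\psi_\xi$, where $\psi_\xi$ is the factor in (\ref{split}) for the second channel.

(c) Using a new part of the observation, generate $x$ by applying the third channel to the pair $(\theta,\theta'')$.

(d) Draw $\theta^+$ from $P_{\theta|x}$.

By (\ref{cost}), an observation of size $4(J+1)bn$ suffices. None of these operations requires knowledge of $\theta$.

Extend $P$ and $Q$ to $(\theta'',x)$ by applying (b) and (c) under both measures. The variable $x$ is obtained from $(\theta,\xi)$ by the same Markov kernel under $P$ and $Q$. So (\ref{dp}) gives
\begin{equation}\label{c2}
K(P_{\theta,x},Q_{\theta,x})\le\kappa .
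\end{equation}

By Lemma \ref{l1}\,{\sl i.}, under $Q$ the points $\theta$ and $\theta'$ are independent given $\xi$, and $\theta'$ has the distribution used in (b). Hence $(\theta,\theta'')$ has distribution $\nu$ under $Q$. The third channel is symmetric and $u$-splitting, so the same lemma gives
$$
\nu=\int Q_{\theta|x}\otimes Q_{\theta|x}\ dQ_x .
$$
By (d), the actual distribution of $(\theta,\theta^+)$ is
$$
\rho^+=\int P_{\theta|x}\otimes P_{\theta|x}\ dP_x ,
$$
which is symmetric. The data processing inequality, the chain rule and (\ref{c2}) yield
$$
K(\rho^+,\nu)\le K(P_x,Q_x)+2E_PK(P_{\theta|x},Q_{\theta|x})\le2K(P_{\theta,x},Q_{\theta,x})\le2\kappa<\tfrac23D .
$$

In both cases all objects are given by explicit formulas in the finite-dimensional data $(\rho,\pi)$, and are measurable in them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up} {\sl i}]
Let $\mu$ be a prior with finite support $F$. Since
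$$
N=bn+J\cdot4(J+1)bn,
$$
we can split the observation into a part $S_0$ of size $bn$ and $J$ parts of size $4(J+1)bn$. The parts are independent given $\theta$.

Let $\pi_0$ be the posterior distribution given $S_0$, and draw $\theta_0$ from it. Given $S_0$, the pair $(\theta,\theta_0)$ has the symmetric distribution $\rho_0=\pi_0\otimes\pi_0$. Put $u_0=2n$. Since $k_{2n}\le1$,
$$
K(\rho_0,\nu_{\pi_0,2n})=-E_{\rho_0}\log k_{2n}+\log E_{\rho_0}k_{2n}\le n\,E_{\rho_0}\|f_\theta-f_{\theta_0}\|^2 .
$$
The expectation of the right-hand side over $S_0$ is at most $2nV(bn)$.

Now apply Lemma \ref{key} $J$ times. Each time we use a new part of the observation and condition on $S_0$ and on all elements $S$ generated so far. After $j<J$ steps the level is at least $2n-j\tau\ge n+\tau$, so the lemma remains applicable.

We obtain side information $\bar S$ and a point $\theta_J$, as well as a weight $\pi_J$ and a level $u_J\ge n$ that depend on $\bar S$. By (\ref{J}), the distribution $\rho_J$ of $(\theta,\theta_J)$ given $\bar S$ satisfies
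$$
E\,K(\rho_J,\nu_{\pi_J,u_J})\le(2/3)^J\,2nV(bn)\le2\delta^2 .
$$
The function $d(T(\theta),T(\theta'))^p$ takes values in $[0,\Delta^p]$. Its mean under $\nu_{\pi_J,u_J}$ is at most $G(u_J)\le G(n)$. By the Pinsker and Jensen inequalities,
$$
E\,d(T(\theta),T(\theta_J))^p\le G(n)+\Delta^p\,E\sqrt{K(\rho_J,\nu_{\pi_J,u_J})/2}\le G(n)+\delta\Delta^p .
$$
Thus the randomized estimator $T(\theta_J)$ has the required Bayes risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up} {\sl ii}]
Fix $\eta>0$ and a finite $\eta$-net $M_\eta\subset T(\Theta)$. Rounding the estimator $T(\theta_J)$ to this net increases its loss by at most $p\Delta^{p-1}\eta$.

Both models are dominated by a probability measure $P_*$. In model (G) take the distribution of pure noise, and in model (P) the Poisson process with mean measure $\lambda$. A randomized estimator with values in $M_\eta$ is a family $g=(g_t)_{t\in M_\eta}$ of nonnegative elements of $L_\infty(P_*)$ with sum $1$. These families form a convex weak$^*$ compact set.

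The Bayes risk $r(g,\mu)$ is affine and weak$^*$ continuous in $g$. It is also affine in the finitely supported prior $\mu$. For a function with these properties, the minimax theorem of Fan \cite{fan} states that $\min_g\sup_\mu r=\sup_\mu\min_gr$. Together with {\sl i.}\ this gives
$$
R(N)\le G(n)+\delta\Delta^p+p\Delta^{p-1}\eta .
$$
It remains to let $\eta\to0$.
\end{proof}

\end{document}
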